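# Pointwise Corruption Turns Active Learning into Batch Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Du and Jamieson measure the label corruption in a stream by maximizing over points and then summing over time. We ask what happens when the two operations are exchanged, so that each point may be corrupted by at most $\gamma$ on average over time. Passive learning is unaffected. Active learning loses almost all of its adaptivity: the stream is worth only $k=\lceil 1/(2\gamma)\rceil-1$ rounds of queries, however long it is.

First, we determine the label complexity for classes with bounded disagreement coefficient. It is $\tilde\Theta(\varepsilon^{-1/k})$, with an exponent that jumps at $\gamma=1/4,1/6,1/8,\dots$. When the best risk is at most $\beta$, the same law holds with $k=\lceil 1/(2\gamma)-2\beta/\varepsilon\rceil-1$.

Second, in the realizable case we prove an equivalence for every finite class and every marginal. A noiseless $k$-batch learner gives a robust streaming learner at logarithmic cost. A robust streaming learner with $m$ labels gives a $k$-batch learner with $O(\min\{dm^2,\mathfrak s m\}+k)$ queries per batch, where $d$ is the VC dimension and $\mathfrak s$ is the star number. The exponent $2$ cannot be improved.

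## 1 Introduction

A streaming active learner sees examples $x_1,\dots,x_n$ one at a time and decides on the spot whether to buy each label. Chen et al. (2021) let an adversary replace the true label probability $\eta_*^x$ by $\eta_t^x$ at time $t$. They charge the adversary the first of the following two quantities:
$$C_{\rm total}=\sum_{t=1}^n\sup_x|\eta_t^x-\eta_*^x|,\qquad\qquad C_{\rm pt}=\sup_x\sum_{t=1}^n|\eta_t^x-\eta_*^x|.$$
This paper is about the second one, which we call the *pointwise budget*. It is never larger than the first.

The two differ whenever different parts of the domain are unreliable at different times. Suppose examples are routed to annotators by topic, and each annotator has one careless month in the year. Someone may be careless on every day, in which case bounds in terms of $C_{\rm total}$ say nothing. Yet every topic is labeled well for eleven months, and empirical risk minimization succeeds, since it depends on the label law only through its time average. Can an active learner also live with a bound on $C_{\rm pt}$?

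The difficulty is that an active learner wants different labels at different times. Binary search looks first at coarse scales and later at fine ones, and the adversary can blur each scale just while it is needed. Replacing the label of a point by a fair coin costs $1/2$ per step, so a budget of $\gamma n$ hides that label for $2\gamma n$ steps. The learner can always wait this period out, which leaves time for $\lceil 1/(2\gamma)\rceil-1$ rounds of questions. We show that waiting is optimal up to logarithmic factors for thresholds, and up to a square for every class of bounded VC dimension.

**Our contributions:** Let $C_{\rm pt}\le\gamma n$, let the best risk be at most $\beta$, and let the target excess risk be $\varepsilon$. Define
$$k^*=\left\lceil\frac1{2\gamma}-\frac{2\beta}{\varepsilon}\right\rceil-1. \tag{1}$$

- As a benchmark, passive learning keeps its usual sample complexity whenever $k^*\ge1$ (Section 3).
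- RobustCAL run in $k^*$ blocks uses $\tilde O(\theta\,\varepsilon^{-1/k^*})$ labels, where $\theta$ is the disagreement coefficient. Every learner needs $\Omega(\varepsilon^{-1/k^*})$ labels, even for thresholds, an oblivious adversary and an arbitrarily long stream. If $k^*\le0$, learning is impossible (Section 4).
- Our main result holds for every finite class and marginal in the realizable case. Robust streaming learners and noiseless $k^*$-batch learners simulate each other. Up to logarithmic factors, the loss is linear for bounded star number and quadratic for bounded VC dimension. A class built from list-recoverable codes shows that the exponent $2$ is optimal (Section 5).

In this summary $\gamma$ and $\beta/\varepsilon$ are constants. The theorems give the dependence on them.

**Related work:** The closest work is Chen et al. (2021), whose protocol we use. Their budget follows the corrupted bandit literature (Gupta et al., 2019). Their modified RobustCAL keeps the exponential savings of active learning when prefixes of the stream carry little corruption. Their algorithm CALruption handles any placement of the corruption, with $\tilde O(C_{\rm total})$ extra labels and $O(C_{\rm total}/n)$ extra error. We know of no earlier result on active learning under $C_{\rm pt}$. Without corruption, the optimal first-order label complexity is given by Hanneke (2025).

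Other models restrict the adversary in other ways. Balcan et al. (2022) study active learning from a poisoned pool, and Hanneke et al. (2015) study a drifting target. Searching games with lies bound the number or fraction of false answers (Aslam and Dhagat, 1991; Pelc, 2002). In the online erasure model of Kalemaj et al. (2022), a few input values are removed permanently after each query. In batch active learning (see Gentile et al., 2022), the number of rounds is limited by assumption, and it is folklore that $k$ batches locate a threshold with about $k\varepsilon^{-1/k}$ queries. Here the learner may adapt at every step, and the limit on rounds is a consequence of the noise.

Several of our tools are borrowed. Algorithm 1 is disagreement-based elimination (Balcan et al., 2009; Dasgupta et al., 2007; Hanneke, 2014) with a new schedule. Comparing a real and an idealized run round by round is familiar from lower bounds for parallel optimization (Nemirovski, 1994). Section 5 uses the minimax principle (Yao, 1977), the prediction bound of Haussler et al. (1994), the star number and its leave-one-out bound (Hanneke and Yang, 2015; Hanneke, 2016), and list recovery (Guruswami and Indyk, 2001).

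## 2 Preliminaries

**General protocol:** The domain $\mathcal X$ is countable, the marginal $\nu$ has full support, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is finite with $|\mathcal H|\ge2$. At each time $t\le n$, a fresh $x_t\sim\nu$ and a label $y_t\sim{\rm Ber}(\eta_t^{x_t})$ are drawn. The learner knows $n$, sees $x_t$, and may request $y_t$. Finally it outputs a classifier $h_{\rm out}$. Our lower bounds allow $h_{\rm out}\notin\mathcal H$.

A learner *uses $m$ labels* if it makes at most $m$ requests on every run, whatever labels it receives. A high-probability bound takes this form once the learner is stopped at the bound.

**Uncorrupted model:** Let $R_*(h)$ be the risk of $h$ under $(\nu,\eta_*)$, and let $h^*$ minimize it over $\mathcal H$. Write $R^*=R_*(h^*)$ and $\Delta_h=R_*(h)-R^*$. The learner *succeeds* if $\Delta_{h_{\rm out}}<\varepsilon$. The problem is *realizable* if $\eta_*^x=h^*(x)$ for all $x$.

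**Pointwise adversary model:** For $\gamma\in(0,1/2)$, a *$\gamma$-adversary* always satisfies $C_{\rm pt}\le\gamma n$. Unless stated otherwise it is oblivious, meaning that it fixes $\eta_1,\dots,\eta_n$ in advance. An adaptive adversary may choose $\eta_t$ using everything that happened before time $t$. The adversary *blurs* $x$ at time $t$ if it sets $\eta_t^x=1/2$.

**Other notations:** Let $\rho(h,h')=\nu\{x:h(x)\ne h'(x)\}$ and $\rho_h=\rho(h,h^*)$. Given a bound $\beta\ge R^*$, put
$$r=\varepsilon+2\beta,\qquad w=\varepsilon/r,$$
and assume $r<1$. By the triangle inequality,
$$\rho_h\le\Delta_h+2\beta,\qquad\text{and so}\qquad \Delta_h\ge\varepsilon\ \Longrightarrow\ \Delta_h\ge w\rho_h. \tag{2}$$

**Disagreement coefficient and star number:** For $V\subseteq\mathcal H$, let ${\rm Dis}(V)$ be the set of points where two members of $V$ differ. Set
$$\theta=\max\Big\{1,\ \sup_{s\ge\varepsilon}\ \nu\big({\rm Dis}\{h\in\mathcal H:\rho_h\le s\}\big)/s\Big\}.$$
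The star number $\mathfrak s$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ such that, among these points, each $h_i$ with $i\geq 1$ differs from $h_0$ exactly at $x_i$. The VC dimension is $d$. Thresholds have $\theta,\mathfrak s\le2$.

## 3 Passive Learning under a Pointwise Budget

We start by checking that the passive guarantee of Chen et al. (2021, Theorem 3.1) survives the change of budget.

**Theorem 3.1 (Passive learning).** *Let $R^*\le\beta$ and $\kappa:=1-2\gamma(1+2\beta/\varepsilon)>0$. If*
$$n>\frac{4(\varepsilon+2\beta)\ln(|\mathcal H|/\delta)}{\kappa^2\varepsilon^2},$$
*then the empirical risk minimizer succeeds with probability at least $1-\delta$ against every adaptive $\gamma$-adversary.*

**Proof Sketch** Summing over time before summing over points shows that corruption moves the average gap between $h$ and $h^*$ by at most $2\gamma\rho_h$. By (2), this is at most a $(1-\kappa)$ fraction of any gap of size at least $\varepsilon$. The details are in Appendix B.

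The condition $\kappa>0$ is the same as $k^*\ge1$. Theorem 4.2 shows that it is necessary.

## 4 Robust CAL under a Pointwise Budget

RobustCAL normally updates its version space at times $1,2,4,\dots$. Under a pointwise budget, all the early epochs can be false. Algorithm 1 instead uses $k$ long blocks and samples each one thinly.

> **Algorithm 1: RobustCAL in $k$ blocks**
>
> **Input:** $k,\kappa,\beta,\varepsilon,\delta$. Set $K=k+2\beta/\varepsilon$, $L=\ln(2k|\mathcal H|/\delta)$, $r_j=r^{j/k}$ and $V_0=\mathcal H$.
>
> 1. Take consecutive blocks $I_1,\dots,I_k$, with $|I_j|=\lfloor n/K\rfloor$ for $j<k$ and $|I_k|=\lfloor n/(wK)\rfloor$.
> 2. Set $N_j=4L/(\kappa r_j)$ for $j<k$, and $N_k=17L/(\kappa^2w\varepsilon)$.
> 3. In block $j$, select each time independently with probability $N_j/|I_j|$. Request $y_t$ if $t$ is selected and $x_t\in{\rm Dis}(V_{j-1})$. Let $\hat L_j(h)$ be the number of mistakes of $h$ on these requests, divided by $N_j$.
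> 4. After block $j<k$, set $V_j=\{h\in V_{j-1}:\hat L_j(h)\le\min_{V_{j-1}}\hat L_j+2r_j\}$.
>
> **Output:** a minimizer of $\hat L_k$ over $V_{k-1}$.

**Theorem 4.1 (Upper bound).** *Let $R^*\le\beta$. Let the integer $k\ge1$ and $\kappa\in(0,1)$ satisfy $2\gamma K\le1-\kappa$, and let $n\ge34KL/(\kappa^2\varepsilon)$. Against every adaptive $\gamma$-adversary, with probability at least $1-\delta$, Algorithm 1 succeeds and its number of requests is*
$$O\!\left(\frac{\theta L}{\kappa^3}\Big(k+\frac{\beta^2}{\varepsilon^2}\Big)(\varepsilon+2\beta)^{-1/k}\right).$$

The largest admissible $k$ is $k^*$. The next theorem shows that no learner has a better exponent.

**Theorem 4.2 (Lower bound).** *If $k^*\ge1$, there are a class of at most $1+1/r$ thresholds and a marginal with the following property. For every $n$, a learner that uses $m$ labels and succeeds with probability at least $3/4$, for all $\eta_*$ with $R^*\le\beta$ and all oblivious $\gamma$-adversaries, has*
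$$m\ \ge\ \tfrac14\big\lfloor(\varepsilon+2\beta)^{-1/k^*}\big\rfloor-k^*.$$
*If $k^*\le0$, there are a class of two hypotheses and a marginal for which no learner can guarantee success probability above $1/2$. Both claims hold even if the learner knows $\nu$, $\gamma$ and $\beta$.*

**Proof Sketch** Each block of Algorithm 1 is long enough to outlast the budget, so it shrinks the radius of the version space by a factor of about $r^{1/k}$. For the lower bound, surround the threshold by nested intervals $J_0\supset J_1\supset\cdots$, each about $r^{1/k^*}$ times as large as the one before. In period $j$, blur $J_{j-1}\setminus J_j$. Each point pays for only one period, and the learner makes no progress inside $J_{j-1}$ unless it hits $J_j$ by chance. The full proofs are in Appendix C.

**Comparison with passive learning:** For the thresholds of Theorem 4.2 with $\beta=0$, the two theorems give the following label complexities, up to a factor $\log(1/\varepsilon)$.

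| $\gamma$ | $[\frac14,\frac12)$ | $[\frac16,\frac14)$ | $[\frac18,\frac16)$ | $[\frac1{2k+2},\frac1{2k})$ |
|---|---|---|---|---|
| active | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/k}$ |

Passive learning needs about $\varepsilon^{-1}$ labels in every column. So learning is possible for all $\gamma<1/2$, but choosing the labels stops helping at $\gamma=1/4$.

When $\beta>0$, accuracy and adaptivity compete for the same stream. For $2k\gamma<1$, the exponent $1/k$ is attainable exactly when
$$\varepsilon>\frac{4\gamma\beta}{1-2k\gamma}.$$
The case $k=1$ is the passive error floor, and each further round raises it.

**Comparison with the budget $C_{\rm total}$:** Let $R^*=0$. If $|\eta_t^x-\eta_*^x|\le1/8$ at every point and time, polylogarithmically many labels suffice for thresholds (Chen et al., 2021, Theorem 4.1). If the same inequality holds at every point only on average over time, order $\varepsilon^{-1/3}$ labels are necessary.

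Theorem 4.1 also applies when $C_{\rm total}\le\gamma n$. For $R^*=0$ and constant $\gamma$, it gives error $\varepsilon$ from $\tilde O(\theta\varepsilon^{-1/k^*})$ labels. The worst-case guarantee of CALruption there is error $\varepsilon+O(\gamma)$ from $\tilde O(\theta\gamma n)$ labels, although CALruption needs no bound on $R^*$ or on the corruption. Our lower bound concerns $C_{\rm pt}$ only.

## 5 Main result: corruption as batching

Theorem 4.2 uses the nested structure of thresholds. We now show that the same number of rounds governs every class. In this section the problem is realizable, $(\mathcal H,\nu,\varepsilon)$ is arbitrary and known to the learner, and
$$k=\lceil1/(2\gamma)\rceil-1,\qquad\kappa=1-2k\gamma>0.$$

A *$(k,N)$-batch learner* is a randomized algorithm that, in each of $k$ rounds, names at most $N$ points and receives their true labels. Its *failure probability* is the worst case over $h^*\in\mathcal H$. For a *$\gamma$-robust learner*, which works in the stream, it is the worst case over $h^*$ and over oblivious $\gamma$-adversaries.

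### 5.1 Algorithm

The hard direction is to build a batch learner from a robust learner $\mathcal A$, which may adapt after every request. The idea is to run $\mathcal A$ on an imaginary stream. When $\mathcal A$ asks for a label that we can predict, we give the prediction. Otherwise we give a coin flip, as an adversary might have done. The real queries are spent on ensuring that no point has to be excused in this way during two different blocks.

By the minimax principle we may assume that $h^*$ is drawn from a known prior $\pi_0$. For a distribution $\pi_j$ on $\mathcal H$, let $f_j(x)$ be a most likely label of $x$, and put
$$u_j(x)=\pi_j\{h:h(x)\ne f_j(x)\},\qquad U_j=\{x:u_j(x)>\tau\}.$$

> **Algorithm 2: Batch simulation of a robust learner**
>
> **Input:** a learner $\mathcal A$ with horizon $n$, a prior $\pi_0$, a batch size $N$ and a level $\tau\ge0$. Split the times into consecutive blocks $I_1,\dots,I_{k+1}$ of length $\lfloor n/(k+1)\rfloor$, followed by a tail $T$ with $|T|\le k$.
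>
> **For** $j=1,\dots,k+1$:
>
> 1. For $t\in I_j$, set $\tilde\eta_t^x=1/2$ if $x\in U_{j-1}$, and $\tilde\eta_t^x=f_{j-1}(x)$ otherwise.
> 2. Let $\mu_j(x)$ be the expected number of requests at $x$ during $I_j$ when $\mathcal A$ runs under $\tilde\eta$. Computing this needs no queries.
> 3. If $j\le k$, query $N$ independent points from $\mu_j/\mu_j(\mathcal X)$, or from $\nu$ if $\mu_j=0$. Let $\pi_j$ be $\pi_{j-1}$ conditioned on the answers.
>
> **Output:** the result of one run of $\mathcal A$, with independent randomness, under $\tilde\eta$ on the blocks and with true labels on $T$. The points $x_t$, $t\in T$, of this run are drawn in advance and added to batch $k$. Their labels are not used in $\pi_k$.

**Theorem 5.1 (Equivalence).** *For every $\mathcal H$, $\nu$ and $\varepsilon$, every $\delta\in(0,1/2)$ and all integers $N,m\ge1$:*

*(a) If there is a $(k,N)$-batch learner with failure probability at most $\delta$, then for all large $n$ there is a $\gamma$-robust learner with failure probability at most $2\delta$ that uses $O(\kappa^{-2}kN\log(kN/\delta))$ labels.*

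*(b) If, for some $n$, there is a $\gamma$-robust learner with failure probability at most $\delta$ that uses $m$ labels, then there is a $(k,N+k)$-batch learner with failure probability at most $2\delta$, where*
$$N=\left\lceil\min\left\{\frac{4dm^2}{\delta^2},\ \frac{\mathfrak s m}{\delta}\right\}\right\rceil.$$

The degree of the polynomial in (b) does not grow with $k$. One consequence is that any constant $\gamma>0$ rules out exponential savings for all classes with bounded VC dimension and polynomially growing packing numbers.

**Corollary 5.1.** *Suppose $\mathcal H$ contains $P$ hypotheses at pairwise distance at least $2\varepsilon$. A $\gamma$-robust learner with failure probability at most $1/4$ that uses $m\ge1$ labels satisfies*
$$64dm^2+k+1\ \ge\ (P/2)^{1/(dk)}.$$

**When is adaptivity useless?** For $k=1$ the square can be avoided for every class, at the cost of a factor $2$ in accuracy. Together with (a), this says that for $\gamma\ge1/4$ the learner may as well choose its points before seeing any label.

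**Proposition 5.1.** *Let $\gamma\ge1/4$. A $\gamma$-robust learner with failure probability at most $1/4$ that uses $m$ labels yields a one-batch learner with accuracy $2\varepsilon$, failure probability at most $\delta$, and $\lceil2(m+1)\ln(|\mathcal H|/\delta)\rceil$ queries.*

**When is a stream better than $k$ batches?** To delay the learner, the adversary must spend budget, and those points are then more reliable later. For $k=2$ this can be worth the full square.

**Theorem 5.2 (The square is necessary).** *Fix $\gamma\in[1/6,2/11)$, so that $k=2$. For every integer $M\ge64$ there are $\mathcal H,\nu,\varepsilon$ with $d=O(\log M)$ such that:*

- *for some $n$, a $\gamma$-robust learner with failure probability at most $1/8$ uses $O_\gamma(M\log^3M)$ labels;*
- *every $(2,N)$-batch learner with failure probability at most $1/4$ has $N\ge M^2/6$.*

### 5.2 Proof sketch for Theorem 5.1

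For (a), give each batch one $k$-th of the stream and average the labels of each of its points over that block.

For (b), the sequence $\tilde\eta$ need not obey the budget, because a point may lie in several of the sets $U_j$. These sets need not even be nested, since a later batch can reveal that an apparently settled point is in doubt. We compare $\tilde\eta$ with a legal adversary that blurs each point only in the *last* block in which it is uncertain.

The learner can notice the difference in block $j$ in two ways. It may request a wrongly predicted label, which has probability at most $\tau$ per request. Or it may request a point that is uncertain at some later stage. Batch $j$ is drawn from the learner's own request distribution, so it leaves those points with average uncertainty at most $d/N$. Uncertainty is a supermartingale, so it ever exceeds $\tau$ again with probability at most $d/(N\tau)$ on average. The total is $m(\tau+d/(N\tau))$, and optimizing $\tau$ gives the square. All proofs for this section are in Appendix D.

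## 6 Conclusion and future works

Exchanging the sum and the maximum in the corruption budget leaves passive learning intact and limits active learning to a constant number of rounds. We found this number exactly, including its dependence on the best risk, and proved a general equivalence with batch learning whose quadratic loss is optimal.

Three questions remain. The first is the right dependence on $\kappa$ as $\gamma$ approaches a jump. The second is whether Theorem 5.1 extends to noisy base labels, with (1) as the number of rounds. The third is to find a quantity that captures the robust label complexity of every class up to logarithmic factors, which by Theorem 5.2 the batch complexity does not.

## A Lemmas related to pointwise corruption

**Lemma A.1 (Gaps in a block).** *Fix an interval $I$, a number $0<N\le|I|$, $\alpha\in(0,1]$ and $L>0$. Select each $t\in I$ independently with probability $N/|I|$. Let $\hat R(h)$ be the number of selected $t$ with $h(x_t)\ne y_t$, divided by $N$. Put $b=2\gamma n/|I|$. Against any adaptive $\gamma$-adversary, with probability at least $1-|\mathcal H|e^{-L}$,*
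$$\hat R(h)-\hat R(h^*)\ \ge\ \Delta_h-(b+\alpha)\rho_h-\frac{L}{\alpha N}\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Fix $h$. Let $Z_t=\mathbf 1\{h(x_t)\ne y_t\}-\mathbf 1\{h^*(x_t)\ne y_t\}$ if $t$ is selected, and $Z_t=0$ otherwise. Write $\mathbb E_t$ for expectation given $\eta_t$ and everything before time $t$. On every run, $\sum_{t\in I}\mathbb E_tZ_t^2=N\rho_h$ and
$$\sum_{t\in I}\mathbb E_tZ_t\ \ge\ N\Delta_h-\frac{2N}{|I|}\sum_{x:h(x)\ne h^*(x)}\nu(x)\sum_{t\in I}|\eta_t^x-\eta_*^x|\ \ge\ N(\Delta_h-b\rho_h).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{-\alpha Z_t}\le\exp(-\alpha\mathbb E_tZ_t+\alpha^2\mathbb E_tZ_t^2)$. Hence
$$\mathbb E\exp\sum_{t\in I}\big(-\alpha Z_t+\alpha\mathbb E_tZ_t-\alpha^2\mathbb E_tZ_t^2\big)\le1.$$
By Markov's inequality, the sum in the exponent is at most $L$ except with probability $e^{-L}$. Divide by $\alpha N$ and take a union bound over $h$. ∎

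**Lemma A.2 (Measuring one point).** *Let $\zeta,\delta'\in(0,1)$ and $q=\lceil3\zeta^{-2}\ln(3/\delta')\rceil$. Suppose a point $x$ and an interval $I$ with $|I|\nu(x)\ge q$ are chosen before $I$ begins. Against an oblivious adversary, $2q$ labels suffice to estimate $\bar\eta=|I|^{-1}\sum_{t\in I}\eta_t^x$ with error less than $\zeta$, with probability at least $1-\delta'$ given the past.*

*Proof.* Whenever $t\in I$ and $x_t=x$, request the label with probability $q/(|I|\nu(x))$. The number $Z$ of ones received is a sum of independent Bernoulli variables with mean $q\bar\eta\le q$. Bernstein's inequality gives $\mathbb P(|Z/q-\bar\eta|\ge\zeta)\le2e^{-q\zeta^2/3}$. The number of requests has mean $q$ and exceeds $2q$ with probability at most $e^{-q/3}$. Stop after $2q$ requests. ∎

**Coupling of runs.** Let $\omega$ consist of the learner's coins, the points $x_1,\dots,x_n$, and independent uniform variables $\xi_t\in(0,1)$. Under a fixed sequence $\eta$, set $y_t=\mathbf 1\{\xi_t\le\eta_t^{x_t}\}$. By induction on $t$, the runs under two sequences $\eta$ and $\tilde\eta$ with the same $\omega$ have the same output, unless the run under $\tilde\eta$ makes a request at a time when $\eta_t^{x_t}\ne\tilde\eta_t^{x_t}$. We always couple runs in this way.

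## B Analysis for Passive Learning: Proof of Theorem 3.1

Apply Lemma A.1 to the whole stream, with $N=n$, $L=\ln(|\mathcal H|/\delta)$ and $\alpha=\kappa w/2$. Here $b=2\gamma=(1-\kappa)w$. By (2), every $h$ with $\Delta_h\ge\varepsilon$ satisfies
$$\hat R(h)-\hat R(h^*)\ \ge\ \Delta_h-\Big(1-\frac\kappa2\Big)w\rho_h-\frac{2L}{\kappa wn}\ \ge\ \frac{\kappa\varepsilon}2-\frac{2L}{\kappa wn}\ >\ 0.$$
So no such $h$ minimizes the empirical risk. ∎

## C Analysis for Robust CAL

### C.1 Proof of Theorem 4.1

The blocks fit in the stream because $k-1+1/w=K$. Since $n/K\ge34L/(\kappa^2\varepsilon)\ge2/\kappa$, rounding down keeps at least a fraction $1-\kappa/2\ge1/2$ of each length. Using $r_j\ge\varepsilon$, this gives $N_j\le|I_j|$ for all $j$. Since $(1-\kappa)/(1-\kappa/2)\le1-\kappa/2$, the numbers $b_j=2\gamma n/|I_j|$ satisfy
$$b_j\le1-\kappa/2\quad(j<k),\qquad b_k\le(1-\kappa/2)w.$$

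Apply Lemma A.1 to each block, with $\alpha=\kappa/4$ for $j<k$ and $\alpha=\kappa w/4$ for $j=k$. All $k$ conclusions hold with probability at least $1-\delta/2$, and we assume that they do. Members of $V_{j-1}$ agree outside ${\rm Dis}(V_{j-1})$, so on $V_{j-1}$ the differences of $\hat L_j$ equal those of $\hat R$.

**Correctness.** Let $j<k$ and suppose $h^*\in V_{j-1}$. By (2) and $2\beta\le r_j$, every $h\in V_{j-1}$ satisfies
$$\hat L_j(h)-\hat L_j(h^*)\ \ge\ \Delta_h-\Big(1-\frac\kappa4\Big)\rho_h-r_j\ \ge\ \frac\kappa4\rho_h-2r_j.$$
The right side is at least $-2r_j$, so $h^*\in V_j$. For $h\in V_j$ the left side is at most $2r_j$, so
$$\rho_h\le16r_j/\kappa\qquad\text{for all }h\in V_j. \tag{3}$$
By induction, $h^*\in V_{k-1}$. If $h\in V_{k-1}$ has $\Delta_h\ge\varepsilon$, then (2) gives
$$\hat L_k(h)-\hat L_k(h^*)\ \ge\ \Delta_h-\Big(1-\frac\kappa4\Big)w\rho_h-\frac{4\kappa\varepsilon}{17}\ \ge\ \frac{\kappa\varepsilon}4-\frac{4\kappa\varepsilon}{17}\ >\ 0.$$
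Hence the algorithm succeeds.

**Label complexity.** Given the past, the number of requests in block $j$ is a sum of independent Bernoulli variables with mean $M_j=N_j\,\nu({\rm Dis}(V_{j-1}))$. It exceeds $2M_j+L$ with probability at most $e^{(e-1)M_j-2M_j-L}\le\delta/(2k)$.

By (3), $\nu({\rm Dis}(V_{j-1}))\le16\theta r_{j-1}/\kappa$, which is also trivially true for $j=1$. As $\varepsilon=wr$, we obtain
$$M_j\le64\,\theta L\kappa^{-2}r^{-1/k}\quad(j<k),\qquad M_k\le272\,\theta L\kappa^{-3}w^{-2}r^{-1/k}.$$
Sum over $j$ and use $w^{-1}=1+2\beta/\varepsilon$. ∎

### C.2 Why can no learner do better? Proof of Theorem 4.2

**The instance.** Let $k=k^*\ge1$ and $B=\lfloor r^{-1/k}\rfloor$. Give mass $r$ to each of the points $1,\dots,B^k$, and put any remaining mass on the point $0$. The class consists of the thresholds $\mathbf 1\{x>s\}$ for $s=0,\dots,B^k$.

Draw $z\in\{1,\dots,B^k\}$ and $\sigma\in\{-1,1\}$ uniformly and independently. Set
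$$\eta_*^x=\mathbf 1\{x>z\}\quad(x\ne z),\qquad\eta_*^z=(1+\sigma w)/2.$$
The Bayes classifier belongs to the class, and $R^*=r(1-w)/2=\beta$. Any classifier that disagrees with it at $z$ has excess risk at least $rw=\varepsilon$. So a successful output determines $\sigma$ through its value at $z$.

Let $J_0=\{1,\dots,B^k\}$. For $1\le j\le k$, split $J_{j-1}$ into $B$ equal intervals and let $J_j$ be the one that contains $z$. Thus $J_k=\{z\}$. Put $J_{k+1}=\emptyset$.

**The adversary.** Take consecutive blocks $I_1,\dots,I_k$ of length $\lfloor2\gamma n\rfloor$ and then $I_{k+1}$ of length $\lfloor2\gamma n/w\rfloor$, cutting them off at time $n$. By (1), $2\gamma(k+1/w)\ge1$, so a tail of at most $k$ times is left over.

During $I_j$ the adversary blurs $J_{j-1}\setminus J_j$, and it changes nothing else. A point $x\ne z$ pays $1/2$ per step in at most one of the first $k$ blocks. The point $z$ pays $w/2$ per step in $I_{k+1}$. For each $(z,\sigma)$, this is therefore an oblivious $\gamma$-adversary.

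**The idealized run.** Let $\tilde\eta$ blur all of $J_{j-1}$ during $I_j$, blur $z$ during the tail, and equal $\eta_*$ elsewhere. Then $z$ is always blurred, so the run under $\tilde\eta$ does not depend on $\sigma$. Its output succeeds with probability at most $1/2$.

Fix $j\le k$. The interval $J_{j-1}$ determines all earlier intervals and all values of $\eta_*$ outside itself. So the idealized run up to the end of $I_j$ is a function of $(\omega,J_{j-1})$. Given these, $J_j$ is uniform among $B$ disjoint intervals. If this run makes $m_j$ requests in $I_j$, it therefore requests a point of $J_j$ during $I_j$ with probability at most $\mathbb E[m_j]/B$.

The real and idealized sequences differ only on $J_j$ during $I_j$ for $j\le k$, and at $z$ during the tail. The point $z$ appears in the tail with probability at most $kr\le k/B$. As $\sum_jm_j\le m$, the real run succeeds with probability at most
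$$\frac12+\frac{m+k}B,$$
on average over $(z,\sigma)$. This is at least $3/4$ only if $m\ge B/4-k$.

**The case $k^*\le0$.** Now (1) gives $w\le2\gamma$. Use the same instance with a single point $z=1$ of mass $r$, and blur it at all times. This costs $wn/2\le\gamma n$ and makes the stream independent of $\sigma$. ∎

## D Analysis for Algorithm 2 and the equivalence

### D.1 Auxiliary lemma

**Lemma D.1.** *Let $h^*\sim\pi$, and independently draw $N$ points from a distribution $\lambda$. Let $\pi'$ be the posterior given their labels, and put $u(x)=\min_y\pi'\{h:h(x)\ne y\}$. For a fresh point $X\sim\lambda$,*
$$\mathbb E\,u(X)\le\frac d{N+1},\qquad\mathbb P\big(u(X)>0\big)\le\frac{\mathfrak s}{N+1}.$$

*Proof.* Haussler et al. (1994) give a prediction rule which, for every target in a class of VC dimension $d$ and every $\lambda$, errs on a fresh point with probability at most $d/(N+1)$ after $N$ independent labeled examples. The quantity $\mathbb E\,u(X)$ is the error of the Bayes rule under $\pi$, so it is no larger.

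The second bound is the leave-one-out argument of Hanneke (2016). Among the $N+1$ points, call one *exposed* if some $h\in\mathcal H$ differs from $h^*$ there and agrees with $h^*$ on the other $N$. The exposed points form a star centered at $h^*$, so there are at most $\mathfrak s$ of them. If $u(X)>0$, then $X$ is exposed. Exchangeability finishes the proof. ∎

### D.2 Main proof for Theorem 5.1

**Part (a).** Points with the same vector $(h(x))_{h\in\mathcal H}$ have the same true label. We may therefore assume that the batch learner queries only within a fixed finite set of representatives.

Take $k$ blocks of length $\lfloor n/k\rfloor$. For large $n$, the average of $\eta_t^x$ over any block differs from $h^*(x)$ by at most
$$\frac{\gamma n}{\lfloor n/k\rfloor}\le\frac12-\frac\kappa4,$$
because the left side tends to $k\gamma=1/2-\kappa/2$.

During block $j$, apply Lemma A.2 to each point of batch $j$, with $\zeta=\kappa/4$ and $\delta'=\delta/(kN)$. Its condition holds for all representatives once $n$ is large. Round the estimates and give them to the batch learner. With probability at least $1-\delta$ all the answers are correct. At most $2qkN$ labels are used.

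**Part (b).** Fix a prior $\pi_0$, draw $h^*\sim\pi_0$, and run Algorithm 2. Let $\mathcal F_j$ be generated by the $N$ sampled points and their labels in each of the batches $1,\dots,j$. Given $\mathcal F_{j-1}$, the points of batch $j$ are independent of $h^*$. Hence $\pi_j$ is the law of $h^*$ given $\mathcal F_j$.

The measure $\mu_j$ depends only on $\tilde\eta$ in the first $j$ blocks, so it is $\mathcal F_{j-1}$-measurable. Since $\mathcal A$ uses $m$ labels,
$$\sum_{j=1}^{k+1}\mu_j(\mathcal X)\le m\quad\text{always}. \tag{4}$$
The randomness $\omega$ of the final run is independent of $(h^*,\mathcal F_k)$.

*Step 1: a legal adversary.* Put $W_j=U_j\cup\dots\cup U_k$ for $0\le j\le k$, and $W_{k+1}=\emptyset$. During $I_j$, let $\eta$ blur
$$W_{j-1}\setminus W_j=U_{j-1}\setminus W_j,$$
and let $\eta_t^x=h^*(x)$ in all other cases. The sets $W_j$ decrease, so each point is blurred in at most one block. Its cost is at most $n/(2k+2)\le\gamma n$.

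Given $(h^*,\mathcal F_k)$, the sequence $\eta$ is fixed and $\omega$ has its original law. So $\eta$ is an oblivious $\gamma$-adversary, and the run of $\mathcal A$ under $\eta$ fails with probability at most $\delta$.

*Step 2: where the sequences differ.* On the tail, both runs receive true labels. During $I_j$, the sequences $\eta$ and $\tilde\eta$ agree outside $W_j\cup E_j$, where
$$E_j=\{x\notin U_{j-1}:f_{j-1}(x)\ne h^*(x)\}.$$
Given $(h^*,\mathcal F_k)$, the run under $\tilde\eta$ makes $\mu_j(W_j\cup E_j)$ requests in this set during $I_j$, in expectation. By the coupling, Algorithm 2 fails with probability at most
$$\delta+\sum_{j=1}^{k+1}\mathbb E\,\mu_j(E_j)+\sum_{j=1}^{k}\mathbb E\,\mu_j(W_j). \tag{5}$$

*Step 3: wrong predictions.* For each $x$,
$$\mathbb P(x\in E_j\mid\mathcal F_{j-1})=u_{j-1}(x)\,\mathbf 1\{u_{j-1}(x)\le\tau\}\le\tau.$$
Since $\mu_j$ is $\mathcal F_{j-1}$-measurable, (4) bounds the first sum in (5) by $m\tau$.

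*Step 4: points that are uncertain later.* Suppose first that $\tau>0$. For fixed $x$, the process $p_i=\mathbb P(h^*(x)=1\mid\mathcal F_i)$ is a martingale. By concavity, $u_i(x)=\min\{p_i,1-p_i\}$ is a nonnegative supermartingale. The maximal inequality, started at index $j$, gives
$$\mathbb P(x\in W_j\mid\mathcal F_j)\le u_j(x)/\tau.$$
Multiply by $\mu_j(x)$ and sum over $x$. Then apply Lemma D.1 given $\mathcal F_{j-1}$, with prior $\pi_{j-1}$ and $\lambda=\mu_j/\mu_j(\mathcal X)$; there is nothing to prove if $\mu_j=0$. This yields
$$\mathbb E[\mu_j(W_j)\mid\mathcal F_{j-1}]\ \le\ \frac1\tau\,\mathbb E\Big[\sum_x\mu_j(x)u_j(x)\Bigm|\mathcal F_{j-1}\Big]\ \le\ \frac{d\,\mu_j(\mathcal X)}{\tau N}.$$
By (4), the quantity (5) is at most $\delta+m\tau+md/(\tau N)$. This is at most $2\delta$ for $\tau=\delta/(2m)$ and $N\ge4dm^2/\delta^2$.

Now suppose that $\tau=0$. The supports of the $\pi_j$ decrease, so $W_j=U_j=\{x:u_j(x)>0\}$. The second bound of Lemma D.1 gives
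$$\mathbb E[\mu_j(W_j)\mid\mathcal F_{j-1}]\le\mathfrak s\,\mu_j(\mathcal X)/N.$$
So (5) is at most $\delta+\mathfrak sm/N$, which is at most $2\delta$ for $N\ge\mathfrak sm/\delta$.

*Step 5: removing the prior.* By fixing the coins of Algorithm 2, we get for every prior a deterministic $(k,N+k)$-batch learner whose average failure probability is at most $2\delta$. Deterministic learners have only finitely many failure patterns in $\{0,1\}^{\mathcal H}$. The minimax theorem for finite games gives a mixture of them that fails with probability at most $2\delta$ on every $h^*$. ∎

### D.3 Proof of Corollary 5.1

Theorem 5.1(b) gives a $(k,N')$-batch learner with $N'=64dm^2+k$ and failure probability at most $1/2$. Fix its coins so that it succeeds on at least $P/2$ members of the packing. No output succeeds for two of them, so they produce different sequences of answers. By Sauer's lemma, each batch has at most $(N'+1)^d$ possible answers. Thus $(N'+1)^{dk}\ge P/2$. ∎

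### D.4 Proof of Proposition 5.1

Take blocks $I_1,I_2$ of length $\lfloor n/2\rfloor$, leaving at most one time over. Let $\mu(x)$ be the expected number of requests at $x$ during $I_1$ when every point is blurred. Then $\mu(\mathcal X)\le m$.

Let $h,h'\in\mathcal H$ satisfy $\rho(h,h')\ge2\varepsilon$, and let $D$ be the set where they differ. For either target, blur $\mathcal X\setminus D$ during $I_1$ and blur $D$ during $I_2$. Each point pays at most $n/4\le\gamma n$.

During $I_1$, both runs follow the fully blurred run unless that run requests a point of $D$. During $I_2$, the two label laws are identical. At the leftover time, they differ only on $D$. So the outputs differ with probability at most $\mu(D)+\nu(D)$. Both runs succeed with probability at least $1/2$, and then their outputs differ. Hence $(\mu+\nu)(D)\ge1/2$.

Draw $N$ independent points from the distribution proportional to $\mu+\nu$, query them, and output any consistent member of $\mathcal H$. A hypothesis at distance at least $2\varepsilon$ from $h^*$ is consistent with probability at most $e^{-N/(2m+2)}\le\delta/|\mathcal H|$. A union bound finishes the proof. ∎

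### D.5 Proof of Theorem 5.2

**A code.** Let $p=\lceil2\log_2M\rceil$, and let $\mathcal Z$ be a set of size $M^2$. There are maps $\phi_1,\dots,\phi_p:\mathcal Z\to[M]$ with two properties:

1. Each $\phi_l$ takes each value at most $2M$ times.
2. For all $A_1,\dots,A_p\subseteq[M]$ of size at most $M/4$, at most $M$ elements $z$ satisfy $\phi_l(z)\in A_l$ for every $l$.

To see this, choose all values independently and uniformly. By Chernoff's bound, property 1 fails with probability at most $pMe^{-M/3}<1/2$. By a union bound over the lists and over sets of $M+1$ elements, property 2 fails with probability at most
$$2^{pM}\,(M^2)^{M+1}\,4^{-p(M+1)}\le2^{-p}<1/2.$$

**The class.** Let $\mathcal X$ be the disjoint union of $[M]\times[p]\times[M]$ and $\mathcal Z$. Let $\nu$ be uniform and $\varepsilon=1/|\mathcal X|$, so that success means exact identification. For $i\in[M]$, $z\in\mathcal Z$ and $\sigma\in\{0,1\}$, define
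$$h_{i,z,\sigma}(i',l,v)=\mathbf 1\{i'=i,\ v\ne\phi_l(z)\},\qquad h_{i,z,\sigma}(z')=\sigma\,\mathbf 1\{z'=z\}.$$
Thus the region $T_i=\{i\}\times[p]\times[M]$ is labeled $1$ apart from $p$ holes, and the holes encode the address $z$ of the bit $\sigma$. We have $d\le\log_2(2M^3)$.

**Lower bound for two batches.** Draw $(i,z,\sigma)$ uniformly. By averaging, we may assume that the learner is deterministic. Call $z$ and the $p$ holes *special*. At all other points the target equals the indicator of $T_i$.

By property 1, a fixed point is special with probability at most $2/M^2$. Let $Q(i)$ be the second batch that the learner asks when the first is answered by the indicator of $T_i$. This set is independent of $z$. So with probability at least $1-3N/M^2$, the first batch contains no special point and $z\notin Q(i)$.

This event depends only on $(i,z)$. On it, $z$ is never queried, so the output is the same for both values of $\sigma$. The failure probability is therefore at least $(1-3N/M^2)/2$, which forces $N\ge M^2/6$.

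**Tests in the stream.** Let $n$ be a large multiple of $11$, and cut the stream into $11$ equal slots. Write $11\gamma=2-2\zeta$, where $\zeta>0$. For a window of consecutive slots $a,\dots,b$, let
$$S_x(a,b)=\frac{11}n\sum_{t\text{ in slots }a,\dots,b}\eta_t^x.$$
To *test* $x$ on a window of three or four slots, estimate $S_x$ with error less than $\zeta$ by Lemma A.2. Call the test positive if the estimate exceeds $2-\zeta$. Overlapping tests use separate coins.

The learner below makes $O(M\log^2M)$ tests. With $O_\gamma(\log M)$ labels each, they are all accurate with probability at least $15/16$, and we assume that they are. Then any window with $S_x\ge2$ tests positive. In these units each point has budget $2-2\zeta$, which gives three facts.

- **(F1)** A point with label $0$ always tests negative, since $S_x\le2-2\zeta$.
- **(F2)** A point with label $1$ tests positive on any four-slot window, since $S_x>2$.
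- **(F3)** A point with label $1$ has $S_x(1,3)\ge2$ or $S_x(5,7)\ge2$, since the sum exceeds $4$.

**The robust learner.** Draw $s=\lceil8\ln(16(p+1))\rceil$ independent uniform elements $v_1,\dots,v_s$ of $[M]$. For the target $h_{i,z,\sigma}$, put
$$G_l=\{v:S_{(i,l,v)}(1,3)\ge2\}.$$
These sets are fixed in advance by the adversary. With probability at least $1-(p+1)(7/8)^s\ge15/16$, the sample meets $[M]\setminus\{\phi_1(z)\}$ and every $G_l$ of size at least $M/8$. Assume this as well.

Test all the points $(i',l,v_a)$, for $i'\in[M]$, $l\in[p]$ and $a\le s$, on slots 1–3 and on slots 1–4. By (F1), any positive test reveals $i$. There are two cases.

*Case 1: some test on slots 1–3 is positive.* Test all of $T_i$ on slots 4–7. Let $A_l$ be the set of $v$ for which $(i,l,v)$ tests negative. By (F1) and (F2), $A_l=\{\phi_l(z)\}$.

*Case 2: no test on slots 1–3 is positive.* Then the sample misses every $G_l$, so $|G_l|<M/8$ for all $l$. By (F2), some test on slots 1–4 is positive and reveals $i$. Test all of $T_i$ on slots 5–7, and define $A_l$ in the same way. By (F1) and (F3),
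$$\phi_l(z)\in A_l\subseteq G_l\cup\{\phi_l(z)\},$$
so $|A_l|\le M/8+1\le M/4$.

In both cases, property 2 leaves at most $M$ candidates for $z$ at the end of slot 7, and the true $z$ is among them. Test these candidates and all of $T_i$ on slots 8–11. By (F1) and (F2), this gives their true labels. Every other point has label $0$, so the target is identified.

If a run departs from this description, for example by leaving more than $M$ candidates, the learner stops. It therefore always makes at most $2Mps+2pM+M=O(M\log^2M)$ tests and uses $O_\gamma(M\log^3M)$ labels. It fails with probability at most $1/16+1/16=1/8$. ∎
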